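\documentclass[letterpaper,10pt]{article}
\usepackage[textwidth=16cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\bx}{\bar{x}}
\newcommand{\ba}{\bar{\alpha}}
\newcommand{\ha}{\hat{\alpha}}
\newcommand{\tnu}{\tilde{\nu}}
\newcommand{\gs}{\mathsf{g}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\diam}{diam}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{On the Sharp Error of the Distributed Block Proximal Method\\ without Separate Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Distributed Block Proximal Method is analyzed with constant stepsizes on stochastic, strongly convex and possibly nonsmooth problems. Its known linear rate requires a separately convex Bregman divergence, as is customary for distributed mirror descent. We show that the unmodified algorithm converges linearly, up to a constant error, for every twice continuously differentiable, strongly convex distance generating function. The error is an explicit sum of three terms, due to the network, to the modulus of continuity of the Hessian, and to unequal stepsizes. It does not depend on the number of blocks, and each term is attained up to an absolute constant. We also prove a converse. For a common stepsize $\alpha$ and $\beta\in(0,1/2]$, a distance generating function yields an error $O(\alpha^{2\beta})$ on all compact constraint sets in its open domain if and only if its Hessian is locally $\beta$-H\"older. In particular, the exponent $1/2$ is the exact condition for an error proportional to the stepsize.
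\end{abstract}

\section{Introduction}
This paper concerns networks of agents that minimize a sum of strongly convex, possibly nonsmooth costs from stochastic subgradients, while updating and transmitting one block of the decision variable at a time. Such a restriction is natural in learning problems whose models are too large to be sent in a single message. The Distributed Block Proximal Method of Farina and Notarstefano~\cite{FN21} addresses it by combining an average of the neighbors' estimates with a block mirror descent step. The main theorem of~\cite{FN20} states that, with constant stepsizes, the best expected cost of the network average converges linearly, up to an error proportional to the stepsizes.

That theorem assumes \emph{separate convexity}: the Bregman divergence must be convex also in its base point~\cite{BB01}. The same hypothesis is standard for distributed mirror descent with averaging of the primal variables~\cite{XWK14,YHHJ18,DBNB18}. It is restrictive. For instance, it fails for $e^x$ on any interval longer than one, and for $-\log x$ on $[a,b]$ with $b>2a$. The work closest to ours on this issue is by Qiu, Zeng, Mei and Zhang~\cite{QZMZ26}, who point out that most common kernels violate the hypothesis and replace it with a relative uniform continuity condition on the Hessian. They treat differentiable nonconvex costs, and they change the algorithm so that dual variables are averaged, as in~\cite{DAW12}. For the Euclidean method without blocks, last-iterate rates under diminishing stepsizes are given in~\cite{WYDW26,WYD26}. These works leave open which distance generating functions can be used when primal variables are averaged.

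We answer this question and strengthen the theorem of~\cite{FN20} in the process. Theorem~\ref{thm:main} proves a linear rate at least as fast as the one in~\cite{FN20}, both for the divergences allowed there and for all strongly convex $C^2$ distance generating functions. It also bounds the error of the current local estimates. When the agents use the same activation probabilities and stepsizes of order $\alpha$, the limiting error is of order
\begin{equation}\label{eq:intro}
Gr+\frac{G^2}{m}\left(\frac{\phi(r)^2}{\sigma^2}+\Delta^2\right),\qquad r\asymp\frac{\alpha G}{\sigma\gamma}.
\end{equation}
Here $G$ bounds the subgradients, $m$ and $\sigma$ are the strong convexity constants of the costs and of the distance generating functions, $\gamma$ is the spectral gap, $\phi$ is a modulus of continuity of the Hessian, and $\Delta$ is the relative mismatch of the stepsizes. Theorem~\ref{thm:lower} shows that all three terms are attained. The last one is missing from~\cite{FN20}, whose bound is not valid for unequal stepsizes (Remark~\ref{rem:correction}). Theorem~\ref{thm:iff} shows that H\"older continuity of the Hessian is necessary for each individual distance generating function.

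The difficulty is that averaging can increase the Bregman divergence from the optimum by as much as a proximal step decreases it. We handle it by adding to the divergence a correction that makes it weakly convex, but whose slope is too small to cancel the progress of the proximal step.

\section{Set-up and preliminaries}
\subsection{Notation and preliminary results}
Norms are Euclidean for vectors and spectral for matrices. A vector $x\in\R^n$ is split into $B$ blocks $x_\ell\in\R^{n_\ell}$, and $x_{i,\ell}$ is block $\ell$ of the vector $x_i$.

A \emph{modulus} is a nondecreasing function $\phi:[0,\infty)\to[0,\infty)$ such that $\phi(0)=\phi(0^+)=0$ and $\phi(s)/\sqrt s$ is nonincreasing. The basic examples are $Hs^\beta$ with $0<\beta\le 1/2$. Every continuous matrix function $A$ on a compact set satisfies $\|A(a)-A(b)\|\le\phi(\|a-b\|)$ for some modulus, namely
\begin{equation}\label{eq:modulus}
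\phi(s)=\sup_{a\ne b}\|A(a)-A(b)\|\min\Big\{1,\sqrt{s/\|a-b\|}\Big\}.
\end{equation}
The next classical fact is needed only for Theorem~\ref{thm:iff}.

\begin{lemma}[{\cite[Ch.~V, \S4]{Stein}}]\label{lem:stein}
Let $\beta\in(0,1)$ and let $P:\R^n\to\R$ be bounded and continuous, with $|P(x+h)+P(x-h)-2P(x)|\le K\|h\|^{1+\beta}$ for all $x,h$. Then $P$ is continuously differentiable and $\nabla P$ is $\beta$-H\"older.
\end{lemma}

\subsection{Distributed stochastic optimization set-up}
A network of $N$ agents has to solve
\[
\min_{x\in X}\ f(x)\triangleq\frac1N\sum_{i=1}^N f_i(x),
\]
where agent $i$ can only sample stochastic subgradients $g_i(x;\xi_i)$ of $f_i$. The cost in~\cite{FN20} is $Nf$.

\begin{assumption}[Problem structure]\label{as:problem}
There are $m,G>0$ such that the following hold.
\begin{enumerate}[label=(\Alph*)]
\item $X=X_1\times\dots\times X_B$, with each $X_\ell\subseteq\R^{n_\ell}$ nonempty, closed and convex.
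\item For all $i$ and $a,x\in X$, the mean $\gs_i(x)\triangleq\E[g_i(x;\xi_i)]$ satisfies $f_i(a)\ge f_i(x)+\langle\gs_i(x),a-x\rangle+\frac m2\|a-x\|^2$.
\item For all $i$ and $x\in X$, $\E\|g_i(x;\xi_i)\|^2\le G^2$.
\end{enumerate}
\end{assumption}

Put $D\triangleq G/m$. Each $f_i$ is $G$-Lipschitz and $m$-strongly convex on $X$. Adding (B) to itself with $a$ and $x$ exchanged gives $\diam X\le 2D$. Hence $f$ has a unique minimizer $x^\star$, with value $f^\star$, and for $x\in X$
\begin{equation}\label{eq:basic}
\frac m2\|x-x^\star\|^2\le f(x)-f^\star\le G\|x-x^\star\|-\frac m2\|x-x^\star\|^2\le\frac{G^2}{2m},\qquad \|x-x^\star\|\le D.
\end{equation}

\begin{assumption}[Communication structure]\label{as:network}
The weight matrix $W=[w_{ij}]$ is doubly stochastic with positive diagonal, and the directed graph of its positive entries is strongly connected.
\end{assumption}

The matrix $W^\top W$ is then symmetric, stochastic, irreducible and positive semidefinite. Therefore
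\[
\gamma\triangleq1-\big\|W-\tfrac1N\mathbf 1\mathbf 1^\top\big\|^2\in(0,1].
\]

Each block has a distance generating function $\omega_\ell$, continuously differentiable and $\sigma$-strongly convex on $X_\ell$. Its Bregman divergence and proximal mapping are
\[
\nu_\ell(a,b)=\omega_\ell(b)-\omega_\ell(a)-\langle\nabla\omega_\ell(a),b-a\rangle,\qquad
\prox_\ell(y,g,\alpha)=\arg\min_{u\in X_\ell}\big\{\alpha\langle g,u\rangle+\nu_\ell(y,u)\big\}.
\]
For $z=\prox_\ell(y,g,\alpha)$ and $b\in X_\ell$, the optimality condition is $\langle\alpha g+\nabla\omega_\ell(z)-\nabla\omega_\ell(y),b-z\rangle\ge0$. Taking $b=y$, and then using the three-point identity for general $b$, gives the standard bounds
\begin{equation}\label{eq:prox}
\|z-y\|\le\frac{\alpha\|g\|}{\sigma},\qquad
\nu_\ell(z,b)\le\nu_\ell(y,b)-\alpha\langle g,z-b\rangle-\frac\sigma2\|z-y\|^2 .
\end{equation}

\begin{assumption}[Distance generating functions]\label{as:dgf}
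There is $Q\ge\sigma$ with $\nu_\ell(a,b)\le\frac Q2\|a-b\|^2$ for all $\ell$ and $a,b\in X_\ell$. Moreover, there is a modulus $\phi$ such that each block satisfies \emph{at least one} of the following.
\begin{enumerate}[label=(\Alph*)]
\item $\nu_\ell(\cdot,b)$ is convex on $X_\ell$ for every $b\in X_\ell$.
\item $\omega_\ell$ is $C^2$ and $\|\nabla^2\omega_\ell(a)-\nabla^2\omega_\ell(b)\|\le\phi(\|a-b\|)$ for all $a,b\in X_\ell$.
\end{enumerate}
\end{assumption}

In~\cite{FN20} all blocks satisfy (A), so one can take $\phi=0$. Since $X$ is compact, \eqref{eq:modulus} shows that the whole of Assumption~\ref{as:dgf} holds automatically when each $\omega_\ell$ is $C^2$ on $X_\ell$.

\section{Distributed Block Proximal Method}
We use the algorithm of~\cite{FN21,FN20} without changes. Agent $i$ has a stepsize $\alpha_i>0$ and starts from a possibly random $x_i(0)\in X$. At iteration $t$ it is awake with probability $p_{i,on}>0$, in which case it draws the block $\ell_i(t)=\ell$ with probability $p_{i,\ell}>0$. Define, for all $i$ and $\ell$,
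\begin{equation}\label{eq:virtual}
y_i(t)=\sum_{j=1}^Nw_{ij}x_j(t),\qquad g_i(t)=g_i(y_i(t);\xi_i(t)),\qquad
z_{i,\ell}(t)=\prox_\ell\big(y_{i,\ell}(t),g_{i,\ell}(t),\alpha_i\big).
\end{equation}
The update is
\begin{equation}\label{eq:update}
x_{i,\ell}(t+1)=\begin{cases}z_{i,\ell}(t),&\text{if $i$ is awake and }\ell=\ell_i(t),\\ x_{i,\ell}(t),&\text{otherwise.}\end{cases}
\end{equation}
Only the selected block of $z_i(t)$ is computed and broadcast. The others serve for the analysis.

\section{Algorithm analysis and convergence rate}
Let $\FF_t$ be generated by the initial conditions and all draws before iteration $t$, and write $\E_t=\E[\,\cdot\mid\FF_t]$.

\begin{assumption}[Random variables]\label{as:random}
For each $i$ and $t$, the awake status of agent $i$, the block $\ell_i(t)$, the sample $\xi_i(t)$ and $\FF_t$ are mutually independent. The laws of the three draws do not depend on $t$.
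\end{assumption}

Assumptions~\ref{as:problem}--\ref{as:random} are in force throughout this section. Let $\pi_{i,\ell}\triangleq p_{i,on}p_{i,\ell}$, with minimum $\pi_m$ and maximum $\pi_M$. Define
\[
q_{i,\ell}\triangleq\frac{\pi_{i,\ell}^{-1}}{\sum_j\pi_{j,\ell}^{-1}},\qquad
\chi\triangleq\max_\ell N\sum_iq_{i,\ell}^2 .
\]
One has $1\le\chi\le\min\{N,\pi_M/\pi_m\}$, and $\chi=1$ if $\pi_{i,\ell}$ does not depend on $i$. The stepsizes enter through
\[
\ba\triangleq\frac1N\sum_i\alpha_i,\qquad \ha^2\triangleq\frac1N\sum_i\alpha_i^2,\qquad
\Delta\triangleq\frac1N\sum_i\Big|\frac{\alpha_i}{\ba}-1\Big|,\qquad
r\triangleq\frac{\chi G\ha^2}{\gamma\sigma\ba}.
\]
Note that $G\ba/(\gamma\sigma)\le r\le\chi G\max_i\alpha_i/(\gamma\sigma)$. Finally, set
\begin{equation}\label{eq:S}
S\triangleq50\,Gr+\frac{G^2}{m}\left(1600\,\frac{\phi(r)^2}{\sigma^2}+5\Delta^2\right),\qquad
\rho\triangleq\sigma+\frac{120\,\phi(r)^2D}{\sigma r}.
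\end{equation}

We first control the disagreement among the agents. We then correct the divergences, and combine the two ingredients into one Lyapunov function. As in~\cite{DL15,FN21}, blocks are weighted by their inverse probabilities. The reason is that, for bounded measurable functions $\psi_\ell$ on $X_\ell$, possibly depending on $\FF_t$, the update~\eqref{eq:update} gives
\begin{equation}\label{eq:weight}
\E_t\sum_\ell\frac{\psi_\ell(x_{i,\ell}(t+1))-\psi_\ell(x_{i,\ell}(t))}{\pi_{i,\ell}}
=\E_t\sum_\ell\big(\psi_\ell(z_{i,\ell}(t))-\psi_\ell(x_{i,\ell}(t))\big).
\end{equation}
The argument $t$ is omitted when no confusion can arise.

\subsection{Reaching consensus}
Let $\bx\triangleq\frac1N\sum_ix_i$ and define
\[
\delta^2\triangleq\frac1N\sum_i\|x_i-\bx\|^2,\qquad
\EE\triangleq\frac1N\sum_i\big(\|x_i\|^2-\|y_i\|^2\big),\qquad
\Phi\triangleq\min_{v\in\R^n}\frac1N\sum_{i,\ell}\frac{\|x_{i,\ell}-v_\ell\|^2}{\pi_{i,\ell}}.
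\]

\begin{lemma}\label{lem:consensus}
For all $t$, one has $\EE\ge\gamma\delta^2$, $\ \pi_m\Phi\le\delta^2\le\pi_M\Phi$, and
\begin{equation}\label{eq:consensus}
\E_t\Phi(t+1)\le\Phi(t)-\frac12\EE(t)+\frac{3\ba Gr}{\sigma}.
\end{equation}
\end{lemma}
\begin{proof}
The $y_i$ have average $\bx$. Hence $\EE=\frac1N\sum_i(\|x_i-v\|^2-\|y_i-v\|^2)$ for every $v$, and the choice $v=\bx$ gives $\EE\ge\gamma\delta^2$. The comparison with $\Phi$ follows from $\delta^2=\min_v\frac1N\sum_i\|x_i-v\|^2$.

The minimum defining $\Phi(t)$ is attained at $v_\ell=\sum_iq_{i,\ell}x_{i,\ell}$. Since $v_\ell-\bx_\ell=\sum_i(q_{i,\ell}-\frac1N)(x_{i,\ell}-\bx_\ell)$, the Cauchy--Schwarz inequality gives $\|v-\bx\|^2\le(\chi-1)\delta^2$. Thus $\frac1N\sum_i\|y_i-v\|^2\le\chi\delta^2$. Also, $\frac1N\sum_i\E_t\|z_i-y_i\|^2\le\ha^2G^2/\sigma^2$ by~\eqref{eq:prox}. Using this same $v$ at time $t+1$, we obtain from~\eqref{eq:weight}
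\begin{align*}
\E_t\Phi(t+1)-\Phi(t)&\le\frac1N\sum_i\big(\E_t\|z_i-v\|^2-\|x_i-v\|^2\big)
\le-\EE+2\sqrt\chi\,\delta\,\frac{\ha G}{\sigma}+\frac{\ha^2G^2}{\sigma^2}\\
&\le-\EE+\frac\gamma2\delta^2+\frac{3\chi\ha^2G^2}{\gamma\sigma^2}.
\end{align*}
The last term equals $3\ba Gr/\sigma$.
\end{proof}

\subsection{Reaching optimality}
The next two lemmas assume
\begin{equation}\label{eq:regime}
r\le D/8,\qquad\phi(r)\le\sigma/40 .
\end{equation}
This will be no restriction, because $S\ge G^2/m$ when~\eqref{eq:regime} fails. Put
\[
\Gamma(d)\triangleq\max\Big\{4\phi(r)\,d,\ \frac{\sigma d^2}{10D}\Big\}.
\]
We replace $\nu_\ell(\cdot,b)$ with an upper envelope of quadratic functions. Such envelopes are familiar from regularization and extension theory~\cite{LL86,ALM18}. What matters here is the slope estimate (ii), which holds up to the boundary of $X_\ell$ and does not involve the dimension.

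\begin{lemma}\label{lem:correction}
Let~\eqref{eq:regime} hold. For each $\ell$ there is a continuous $R_\ell:X_\ell\times X_\ell\to[0,\infty)$ such that, for all $b,x,x'\in X_\ell$ and with $d=\|x-b\|$,
\begin{enumerate}[label=(\roman*)]
\item $\nu_\ell(\cdot,b)+R_\ell(\cdot,b)+\frac\rho2\|\cdot\|^2$ is convex on $X_\ell$;
\item $|R_\ell(x',b)-R_\ell(x,b)|\le\Gamma(d)\|x'-x\|+\frac\sigma5\|x'-x\|^2$;
\item $R_\ell(x,b)\le\frac{\sigma}{20}d^2\max\{1,d/D\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
If the block satisfies Assumption~\ref{as:dgf}(A), take $R_\ell=0$. Otherwise drop the index $\ell$ and write $A=\nabla^2\omega$. For $u\in X_\ell$ let
\[
R^u(x)=\nu(u,b)-\nu(x,b)+\tfrac12\langle A(u)(x-b),x-b\rangle-\tfrac12\langle A(u)(u-b),u-b\rangle-\tfrac\rho2\|x-u\|^2,
\]
and define $R(x,b)=\max_{u\in X_\ell}R^u(x)$. This function is continuous by compactness, and nonnegative because $R^x(x)=0$. For each $u$, the function $\nu(x,b)+R^u(x)+\frac\rho2\|x\|^2$ is quadratic in $x$ with Hessian $A(u)$, hence convex on $X_\ell$. Taking the maximum proves (i).

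Since $\nabla_x\nu(x,b)=A(x)(x-b)$, we have
\begin{equation}\label{eq:gradR}
\nabla R^u(x)=(A(u)-A(x))(x-b)-\rho(x-u).
\end{equation}
We claim that
\begin{equation}\label{eq:slope}
\|\nabla R^u(x)\|\le\Gamma(\|x-b\|)\quad\text{whenever $u$ attains the maximum at $x$.}
\end{equation}
Let $s=\|x-u\|\le2D$. The arithmetic-geometric mean inequality and the definition of a modulus give
\[
\rho\ge2\phi(r)\sqrt{120D/r}\ge3\phi(r)\sqrt{2D/r}\ge3\phi(2D)\ge3\phi(s).
\]
Integrating~\eqref{eq:gradR} from $u$ to $x$, where $R^u(u)=0$, yields
\[
0\le R^u(x)\le\phi(s)\,s\Big(d+\frac s2\Big)-\frac\rho2s^2\le\phi(s)\,sd-\frac\rho3s^2 .
\]
Therefore
\begin{equation}\label{eq:sbound}
\rho s\le3\phi(s)d,\qquad\|\nabla R^u(x)\|\le\phi(s)d+\rho s\le4\phi(s)d .
\end{equation}
If $s\le r$, the claim follows. If $s>r$, then $\phi(s)^2\le\phi(r)^2s/r\le3\phi(r)^2\phi(s)d/(\rho r)$, and so
\[
4\phi(s)d\le\frac{12\phi(r)^2d^2}{\rho r}\le\frac{\sigma d^2}{10D}.
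\]
This proves~\eqref{eq:slope}.

Now let $x_\tau=x+\tau(x'-x)$. The map $\tau\mapsto R(x_\tau,b)$ is Lipschitz on $[0,1]$, being a maximum of uniformly Lipschitz functions. Suppose it is differentiable at $\tau\in(0,1)$, and let $u$ attain the maximum at $x_\tau$. Then $R^u$ touches $R(\cdot,b)$ from below at $x_\tau$, so the derivative equals $\langle\nabla R^u(x_\tau),x'-x\rangle$. By~\eqref{eq:slope},
\begin{equation}\label{eq:integral}
|R(x',b)-R(x,b)|\le\|x'-x\|\int_0^1\Gamma(\|x_\tau-b\|)\,d\tau .
\end{equation}
Under~\eqref{eq:regime}, $\Gamma$ is $\frac{2\sigma}5$-Lipschitz on $[0,2D]$, which gives (ii).

When $x=b$, \eqref{eq:sbound} forces $u=b$, so $R(b,b)=0$. Moreover $\Gamma(a)\le\frac{\sigma a}{10}\max\{1,d/D\}$ for $0\le a\le d$. Applying~\eqref{eq:integral} to the segment from $b$ to $x$ gives (iii).
\end{proof}

Let $\tnu_\ell\triangleq\nu_\ell+R_\ell$ and $\tnu(x,b)\triangleq\sum_\ell\tnu_\ell(x_\ell,b_\ell)$. For $b\in X$ define
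\[
V^b\triangleq\frac1N\sum_{i,\ell}\frac{\tnu_\ell(x_{i,\ell},b_\ell)}{\pi_{i,\ell}},\qquad
L^b\triangleq V^b+2\rho\Phi,\qquad
F\triangleq\frac1N\sum_if(x_i),\qquad
d_b^2\triangleq\frac1N\sum_i\|x_i-b\|^2 .
\]
Since $R_\ell\ge0$,
\begin{equation}\label{eq:Llower}
L^b\ge\frac{\sigma}{2\pi_M}\,d_b^2 .
\end{equation}

\begin{lemma}\label{lem:descent}
Let~\eqref{eq:regime} hold. For every $t$ and every $\FF_t$-measurable $b\in X$,
\begin{equation}\label{eq:descent}
\E_tL^b(t+1)\le L^b(t)-\ba\Big(F(t)-f(b)+\frac{3m}{10}d_b(t)^2\Big)-\frac\rho4\EE(t)+\frac{\ba S}2 .
\end{equation}
\end{lemma}
\begin{proof}
Write $J=G^2\phi(r)^2/(m\sigma^2)$.

\emph{Proximal step.} By~\eqref{eq:prox} and Lemma~\ref{lem:correction}(ii), each block satisfies
\[
\tnu_\ell(z_{i,\ell},b_\ell)\le\tnu_\ell(y_{i,\ell},b_\ell)-\alpha_i\langle g_{i,\ell},y_{i,\ell}-b_\ell\rangle+\frac{\alpha_i^2}{\sigma}\|g_{i,\ell}\|^2+\frac{\alpha_i}{\sigma}\|g_{i,\ell}\|\,\Gamma(\|y_{i,\ell}-b_\ell\|).
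\]
Because $\Gamma(d)/d$ is nondecreasing, Cauchy--Schwarz gives
$\sum_\ell\|g_{i,\ell}\|\Gamma(\|y_{i,\ell}-b_\ell\|)\le\|g_i\|\Gamma(\|y_i-b\|)$.
Young's inequality gives $\frac G\sigma\Gamma(d)\le\frac m{10}d^2+40J$. Summing over blocks and using Assumption~\ref{as:problem}, we get
\begin{equation}\label{eq:step1}
\E_t\tnu(z_i,b)\le\tnu(y_i,b)-\alpha_i\tilde f_i(y_i)+\frac{\alpha_i^2G^2}{\sigma}+40\alpha_iJ,
\end{equation}
where $\tilde f_i(x)\triangleq f_i(x)-f_i(b)+\frac{2m}5\|x-b\|^2$.

\emph{Averaging step.} Lemma~\ref{lem:correction}(i), Jensen's inequality and double stochasticity give
\begin{equation}\label{eq:step2}
\frac1N\sum_i\tnu(y_i,b)\le\frac1N\sum_i\tnu(x_i,b)+\frac\rho2\EE .
\end{equation}

\emph{From local to global costs.} Each $\tilde f_i$ is $3G$-Lipschitz on $X$, and $\frac1{N^2}\sum_{i,j}\|y_i-x_j\|^2\le2\delta^2$. Thus
\[
\frac1{N^2}\sum_{i,j}\alpha_i\big|\tilde f_i(y_i)-\tilde f_i(x_j)\big|\le3\sqrt2\,G\ha\delta
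\le\frac{\sigma\gamma}4\delta^2+\frac{18G^2\ha^2}{\sigma\gamma}\le\frac\rho4\EE+18\ba Gr .
\]
Furthermore, for every $x\in X$,
\[
\frac1{N\ba}\sum_i\alpha_i\tilde f_i(x)\ge f(x)-f(b)-G\Delta\|x-b\|+\frac{2m}5\|x-b\|^2
\ge f(x)-f(b)+\frac{3m}{10}\|x-b\|^2-\frac{5G^2\Delta^2}{2m}.
\]
Taking $x=x_j$ and averaging over $j$, we conclude that
\begin{equation}\label{eq:step3}
\frac1N\sum_i\alpha_i\tilde f_i(y_i)\ge\ba\Big(F-f(b)+\frac{3m}{10}d_b^2-\frac{5G^2\Delta^2}{2m}-18Gr\Big)-\frac\rho4\EE .
\end{equation}

Combine~\eqref{eq:weight} with \eqref{eq:step1}--\eqref{eq:step3} and $\ha^2G^2/\sigma\le\ba Gr$. This gives
\[
\E_tV^b(t+1)\le V^b-\ba\Big(F-f(b)+\frac{3m}{10}d_b^2\Big)+\frac{3\rho}4\EE+\ba\Big(19Gr+40J+\frac{5G^2\Delta^2}{2m}\Big).
\]
Add $2\rho$ times~\eqref{eq:consensus}. Since $6\rho Gr/\sigma=6Gr+720J$, the result follows from~\eqref{eq:S}.
\end{proof}

We can now prove the main result. Let $e(t)\triangleq\frac1N\sum_i\E[f(x_i(t))]-f^\star$. By convexity, $\E[f(\bx(t))]-f^\star\le e(t)$.

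\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:problem}--\ref{as:random} hold, let $\ba\le Q/m$, and let $S$ and $\rho$ be as in~\eqref{eq:S}. Put
\[
c\triangleq1-\frac{m\ba\pi_m}{Q},\qquad\kappa\triangleq\frac{Q\pi_M}{\sigma\pi_m},\qquad
C_0\triangleq2m\,\E[d_{x^\star}(0)^2]+\frac{4m\rho}{Q}\,\E[\delta(0)^2].
\]
\begin{enumerate}[label=(\roman*)]
\item For all $t\ge0$,
\[
\min_{\tau\le t}\E[f(\bx(\tau))]-f^\star\le\frac{\sum_{\tau=0}^tc^{t-\tau}e(\tau)}{\sum_{\tau=0}^tc^{t-\tau}}\le\frac{c^{t+1}}{1-c^{t+1}}\,C_0+S .
\]
\item For all $t\ge0$,
\[
\frac1N\sum_i\E\|x_i(t)-x^\star\|^2\le\frac\kappa m\,(c^tC_0+S).
\]
\item For all $t\ge4/(1-c)$,
\[
e(t)\le5\kappa\,c^tC_0+\Big(3\kappa+\log\Big(1+\frac{\gamma Q}{m\ba}\Big)\Big)S .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
If~\eqref{eq:regime} fails, then $S\ge G^2/m$ and all claims follow from~\eqref{eq:basic}. Assume~\eqref{eq:regime}. Then
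\begin{equation}\label{eq:lambda}
\lambda\triangleq\frac{\gamma\pi_m}{1-c}=\frac{\gamma Q}{m\ba}\ge\frac Dr\ge8 .
\end{equation}

\emph{Parts (i) and (ii).} Take $b=x^\star$ and write $L=L^{x^\star}$. By~\eqref{eq:basic} and Lemma~\ref{lem:correction}(iii), $\tnu(x,x^\star)\le\frac{11}{20}Q\|x-x^\star\|^2$. Using~\eqref{eq:basic} again,
\[
(1-c)V^{x^\star}\le\frac{11}{20}\ba m\,d_{x^\star}^2\le\ba\Big(\frac{F-f^\star}2+\frac{3m}{10}d_{x^\star}^2\Big).
\]
Lemma~\ref{lem:consensus} and~\eqref{eq:lambda} give $(1-c)\,2\rho\Phi\le\frac\rho4\EE$. Therefore~\eqref{eq:descent} implies
\begin{equation}\label{eq:recursion}
\E L(t+1)\le c\,\E L(t)-\frac\ba2\big(e(t)-S\big).
\end{equation}
The bounds on $\tnu$ and $\Phi$ also give $\E L(0)\le\ba C_0/(2(1-c))$. Iterating~\eqref{eq:recursion} and using $L\ge0$ proves (i). Using $e\ge0$ instead, we find
\begin{equation}\label{eq:Lbound}
\E L(t)\le\frac{\ba}{2(1-c)}\,(c^tC_0+S),
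\end{equation}
which proves (ii) by~\eqref{eq:Llower}.

\emph{Part (iii).} We adapt the suffix averaging argument of Shamir and Zhang~\cite{SZ13}, giving the last iterate the weight $\theta\triangleq1/(\gamma\pi_m)\ge1$. Let $K=\lceil1/(1-c)\rceil$, so that $t\ge2K$ and $\lambda\le K/\theta\le2\lambda$. For $0\le j\le K$ put
\[
A_j=\frac1{\theta+j}\Big(\theta\,e(t)+\sum_{\tau=t-j}^{t-1}e(\tau)\Big).
\]
For any $b\in X$, Young's inequality, \eqref{eq:Llower} and $\ba G^2/(\gamma\sigma)\le Gr\le S/50$ give
\[
\theta\big(F(t)-f(b)\big)\le\theta G\,d_b(t)\le\frac{L^b(t)}{\ba}+\frac{\pi_M\ba\theta^2G^2}{2\sigma}\le\frac{L^b(t)}{\ba}+\frac{\theta\kappa S}{100}.
\]
Sum~\eqref{eq:descent} over the iterations $t-j,\dots,t-1$ and add this bound. For $\FF_{t-j}$-measurable $b$, we obtain
\begin{equation}\label{eq:window}
(\theta+j)\big(A_j-\E[f(b)-f^\star]\big)\le\frac{\E L^b(t-j)}{\ba}+\frac{jS}2+\frac{\theta\kappa S}{100}.
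\end{equation}
The choice $b=x^\star$, $j=K$, together with~\eqref{eq:Lbound}, gives
\begin{equation}\label{eq:AK}
A_K\le\tfrac12c^{t-K}C_0+S+\kappa S/100 .
\end{equation}

Next let $1\le j\le K$, $s=t-j\ge K$ and $b=\bx(s)$. By Lemmas~\ref{lem:consensus} and~\ref{lem:correction}(iii),
\[
L^b(s)\le\frac{Q}{\pi_m}\delta(s)^2+2\rho\Phi(s)\le3\kappa\rho\,\Phi(s),\qquad
\E\Phi(s)\le\Big(1-\frac1{2\theta}\Big)^s\E\Phi(0)+\frac{6\theta\ba Gr}{\sigma}.
\]
From~\eqref{eq:lambda} we have $c\ge1-\frac1{8\theta}$, so $1-\frac1{2\theta}\le c\,(1-\frac3{8\theta})$. Since $s/\theta\ge\lambda$, it follows that
\[
\Big(1-\frac1{2\theta}\Big)^s\le c^s\exp(-3\lambda/8)\le\frac{c^{t-K}}{\lambda}.
\]
Also $\rho\,\E\Phi(0)/(\ba\lambda)\le\theta C_0/4$ and $6\rho Gr/\sigma\le S/2$. Hence $\E L^b(s)/\ba\le3\kappa\theta\,(c^{t-K}C_0/4+S/2)$. As $\E[f(b)-f^\star]\le e(t-j)$, inequality~\eqref{eq:window} becomes
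\[
(\theta+j)\big(A_j-e(t-j)\big)\le\frac{jS}2+\theta\Lambda,\qquad\Lambda\triangleq\kappa\big(\tfrac34c^{t-K}C_0+1.51\,S\big).
\]
Consequently,
\[
A_{j-1}-A_j=\frac{A_j-e(t-j)}{\theta+j-1}\le\frac{S}{2(\theta+j)}+\frac{\theta\Lambda}{(\theta+j)(\theta+j-1)}.
\]
Summing over $j$ gives $e(t)=A_0\le A_K+\frac S2\log(1+2\lambda)+\Lambda$. Finally, $c\ge7/8$ implies $-K\log c\le(2-c)/c\le9/7$, so $c^{-K}\le4$. Inserting~\eqref{eq:AK} and using $\frac12\log(1+2\lambda)\le\log(1+\lambda)$ proves (iii).
\end{proof}

\begin{remark}[Comparison with~\cite{FN20}]
The contraction factor in~\cite[Theorem~1]{FN20} is $1-m\pi_m\min_i\alpha_i/Q$, which is at least $c$. The error there contains a factor $B$ and two unspecified constants of the random consensus dynamics. In contrast, $S$ does not involve $B$, and it depends on the probabilities only through $\chi$.

For a common stepsize $\alpha$ and $\beta$-H\"older Hessians, $0<\beta\le1$, one can take $\phi(s)=Hs^{\min\{\beta,1/2\}}$ because $X$ is bounded. Then $S=O(\alpha^{\min\{2\beta,1\}})$. The constant $C_0$ does not depend on $\alpha$ if $\phi=0$, if $\beta\ge1/2$, or if the agents start from a common point. Otherwise it is $O(\alpha^{2\beta-1})$, which affects the number of iterations only logarithmically.
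\end{remark}

\begin{remark}[Diminishing stepsizes]
If $\phi(s)=H\sqrt s$, then $\rho$, $R_\ell$ and $L$ do not depend on the stepsizes. So~\eqref{eq:recursion} also applies to the common stepsize $\alpha(t)=2Q/(m\pi_m(t+t_0))$, with $t_0\ge2$ large enough for~\eqref{eq:regime}. At time $t$ one has $c=1-2/(t+t_0)$ and $S=O(1/(t+t_0))$. Multiplying by $(t+t_0)(t+t_0-1)$ and telescoping gives $\sum_{\tau\le t}(\tau+t_0-1)e(\tau)=O(t)$. The correspondingly weighted time averages of the local estimates thus attain the optimal $O(1/t)$ rate of~\cite{YHHJ18} without separate convexity.
\end{remark}

\section{Worst-case examples}
All examples in this section have quadratic costs and exact gradients. Their errors are therefore caused by neither noise nor nonsmoothness.

\subsection{Tightness of the error}
Rescaling $x$, the costs and $\omega$ reduces any positive $G,m,\sigma$ to $G=m=\sigma=1$, and we use these units. Consider two agents with one scalar block, a common awake probability in $(0,1]$, and
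\[
W=\begin{bmatrix}1-w&w\\w&1-w\end{bmatrix},\quad w\in(0,\tfrac12],\qquad x_1(0)=x_2(0)=\tfrac12 .
\]
Then $\chi=1$, and $\gamma=4w(1-w)$ takes every value in $(0,1]$.

\begin{theorem}\label{thm:lower}
In each of the following cases there are $X$, $f_1$, $f_2$ and $\omega$, independent of $w$ and of the stepsizes, that satisfy Assumptions~\ref{as:problem} and~\ref{as:dgf} with $G=m=\sigma=1$ and $Q=3$, and for which the stated bound holds for all $t$ on every sample path.
\begin{enumerate}[label=(\roman*)]
\item With $\omega(x)=x^2/2$, equal stepsizes and $r\le1/4$, one has $f(\bx(t))-f^\star\ge r/64$.
\item For any prescribed modulus $\phi\not\equiv0$, with equal stepsizes and $r$ below a positive threshold depending only on $\phi$, one has $f(\bx(t))-f^\star\ge2^{-15}\phi(r)^2$.
\item With $\omega(x)=x^2/2$, $\alpha_1=(1-\Delta)\ba$, $\alpha_2=(1+\Delta)\ba$, $\Delta\in(0,1)$ and $r\le\Delta/4$, one has $f(\bx(t))-f^\star\ge\Delta^2/32$.
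\end{enumerate}
\end{theorem}
\begin{proof}
In all cases $X$ will be an interval with right endpoint $1/2$, and we will have $f_i''=1$, $\omega''\ge1$ and $\alpha_i\le1$. The point $\prox(y,f_i'(y),\alpha_i)$ is a nondecreasing function of $\omega'(y)-\alpha_if_i'(y)$, hence of $y$. Call $a\in X^2$ a \emph{barrier} if, with $y=Wa$, for each $i$ either $a_i=\min X$ or
\begin{equation}\label{eq:barrier}
\omega'(y_i)-\omega'(a_i)\ge\alpha_if_i'(y_i).
\end{equation}
Either condition gives $\prox(y_i,f_i'(y_i),\alpha_i)\ge a_i$. By monotonicity and induction, $x_i(t)\ge a_i$ for all $t$, whichever agents are awake. In particular, $\bx(t)\ge(a_1+a_2)/2$.

In (i) and (ii), let $\alpha=\gamma r$ be the common stepsize and put $h=\alpha/(8w)=(1-w)r/2\in[r/4,r/2]$.

(i) Take $X=[0,\frac12]$, $f_1(x)=\frac{x^2}2+\frac x2$ and $f_2(x)=\frac{x^2}2-\frac x4$. Then $f(x)-f^\star\ge x/8$. The pair $a=(0,h)$ is a barrier, since $y_2\le1/8$ gives $y_2-a_2=-\alpha/8\ge\alpha(y_2-\frac14)$. Thus $\bx(t)\ge r/8$.

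(ii) Take
\begin{equation}\label{eq:instance}
X=[-\tfrac12,\tfrac12],\qquad f_1(x)=\frac{x^2+x}2,\qquad f_2(x)=\frac{x^2-x}2,
\end{equation}
so that $f(x)-f^\star=x^2/2$. Let $s_k=2^{-k}$. Since $\phi(s)/s\to\infty$ and $\phi(s)\to0$ as $s\to0$, there is $k_0$ such that $448s_k\le\phi(s_k)\le1$ for all $k\ge k_0$. For these $k$ let
\[
v_k=\frac{\phi(s_k)}{64}+6s_k,\qquad I_k=[v_k-2s_k,v_k+2s_k]\subset X .
\]
The intervals have disjoint interiors, because $v_k-v_{k+1}\ge3s_k=2s_k+2s_{k+1}$. Let $\zeta$ vanish outside their union. On $I_k$, let $\zeta$ interpolate linearly the values $0$, $-\phi(s_k)/2$, $\phi(s_k)/2$, $0$ at the points $v_k-2s_k$, $v_k-s_k$, $v_k+s_k$, $v_k+2s_k$. Define $\omega$ by $\omega''=2-\zeta\in[\frac32,\frac52]$.

To check Assumption~\ref{as:dgf}(B), let $|x-x'|=s$, and note that $\phi(s_k)\min\{s/s_k,1\}\le\phi(s)$ for all $k$. If $x$ and $x'$ lie in the same $I_k$, this gives $|\zeta(x)-\zeta(x')|\le\phi(s)$. Otherwise each of the two points is either outside all the intervals or within $s$ of an endpoint of its own interval. Then $|\zeta(x)|$ and $|\zeta(x')|$ are both at most $\phi(s)/2$.

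Let $r\le s_{k_0}$, choose $k\ge k_0$ with $s_k/2<h\le s_k$, and put $a=(v_k-h,v_k+h)$. Then $y_1=a_1+\alpha/4$ and $y_2=a_2-\alpha/4$. On $[a_1,a_2]$ we have $\omega''(x)=2-\frac{\phi(s_k)}{2s_k}(x-v_k)$. Integrating gives
\[
\omega'(y_1)-\omega'(a_1)=\alpha\big(\eta+\tfrac12\big),\qquad\omega'(y_2)-\omega'(a_2)=\alpha\big(\eta-\tfrac12\big),\qquad
\eta=\frac{(1-w)h\,\phi(s_k)}{8s_k}\ge\frac{\phi(s_k)}{32}.
\]
Since $y_i\le v_k+s_k=\phi(s_k)/64+7s_k\le\eta$, condition~\eqref{eq:barrier} holds for both agents. Hence $\bx(t)\ge v_k\ge\phi(r/4)/64\ge\phi(r)/128$.

(iii) Use~\eqref{eq:instance} again. Let $h=\ba(1-\Delta^2)/(4w)\le\ba/\gamma\le r$ and $a=(\frac\Delta2-2h,\frac\Delta2)$. Then $y_i\le\Delta/2$ and
\[
y_1-a_1=2wh=\alpha_1\frac{\Delta+1}2,\qquad y_2-a_2=-2wh=\alpha_2\frac{\Delta-1}2 .
\]
So $a$ is a barrier, and $\bx(t)\ge\Delta/2-h\ge\Delta/4$.
\end{proof}

Consider all instances with $\chi=1$, given $\gamma$, $\phi$ and small $r$, and mismatch at most $\Delta<1$. Theorems~\ref{thm:main} and~\ref{thm:lower} show that the worst value of $\inf_t\E[f(\bx(t))]-f^\star$ over this class equals $S$ up to an absolute constant. Indeed, if the condition $r\le\Delta/4$ of (iii) fails, then $\Delta^2\le4r$ and the third term is covered by (i).

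\begin{remark}[Unequal stepsizes]\label{rem:correction}
The error claimed in~\cite[Theorem~1]{FN20} tends to zero when the stepsizes tend to zero with fixed ratios. Theorem~\ref{thm:lower}(iii) shows that this cannot hold in general. The proof there replaces $\alpha_i$ by $\min_j\alpha_j$ in front of $\E[f_i(y_i)]-f_i(x^\star)$, and these differences can be negative. The step is valid for equal stepsizes. Unequal stepsizes steer the method to the minimizer of $\sum_i\alpha_if_i$, a reweighting that is familiar in federated optimization~\cite{WLLJP20}.
\end{remark}

\subsection{Necessity of a H\"older Hessian}
The function $\omega$ in Theorem~\ref{thm:lower}(ii) was built for the purpose. The last result applies to any given distance generating functions, and does not presuppose Assumption~\ref{as:dgf}.

\begin{theorem}\label{thm:iff}
For each $\ell$, let $\omega_\ell$ be continuously differentiable and $\sigma$-strongly convex on an open convex set $\Omega_\ell\subseteq\R^{n_\ell}$. For $\beta\in(0,1/2]$, the following are equivalent.
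\begin{enumerate}[label=(\alph*)]
\item Each $\omega_\ell$ is $C^2$ on $\Omega_\ell$, with a locally $\beta$-H\"older Hessian.
\item For all compact convex sets $X_\ell\subset\Omega_\ell$, all $G,m>0$, and all networks and probabilities satisfying Assumptions~\ref{as:network} and~\ref{as:random}, there are $K,\alpha_0>0$ such that
\[
\inf_t\E[f(\bx(t))]-f^\star\le K\alpha^{2\beta}
\]
for all costs satisfying Assumption~\ref{as:problem}, all initial conditions and all common stepsizes $\alpha\le\alpha_0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Under (a), the Hessians are bounded and $\beta$-H\"older on the compact sets $X_\ell$. Theorem~\ref{thm:main}(i) with $\phi(s)=Hs^\beta$ then gives (b).

Assume (b). Let $\omega(x)=\sum_\ell\omega_\ell(x_\ell)$ and fix $x^0\in\Omega_1\times\dots\times\Omega_B$. Choose $\epsilon>0$ so that the closed ball $X_\ell$ of radius $2\epsilon$ around $x^0_\ell$ lies in $\Omega_\ell$ for each $\ell$. Let $U$ and $U'$ be the closed balls in $\R^n$ of radii $\epsilon$ and $\epsilon/2$ around $x^0$. Take $N=2$, $w_{ij}=1/2$, $m=1$, $G=\diam X$ and any probabilities, and let $K,\alpha_0$ be given by (b). Put $K_1=\sqrt{8K}\,\epsilon^{-1-\beta}$. By uniform continuity, there is $h_0\in(0,\epsilon/2]$ such that the norm $\mu$ of any increment of $\nabla\omega$ over a distance at most $h_0$ in $U$ satisfies
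\begin{equation}\label{eq:small}
\mu\le\epsilon\alpha_0,\qquad K_1\mu^\beta\le\tfrac12 .
\end{equation}

\emph{Step 1: a family of fixed points.} Let $x\pm h\in U$ with $0<\|h\|\le h_0$. Define
\[
p_\pm=\nabla\omega(x\pm h)-\nabla\omega(x),\qquad\mu=\max\{\|p_+\|,\|p_-\|\}>0,\qquad\alpha=\mu/\epsilon\le\alpha_0 .
\]
Give the two agents the costs $f_\pm(u)=\frac12\|u-x-p_\pm/\alpha\|^2$ and the initial estimates $x\pm h$. The points $x+p_\pm/\alpha$ lie in $X$, so Assumption~\ref{as:problem} holds and $x^\star=x+(p_++p_-)/(2\alpha)$. Both agents compute the average $x$, and $\nabla\omega(x)-\alpha\nabla f_\pm(x)=\nabla\omega(x\pm h)$. Hence no block update changes either estimate, and $\bx(t)=x$ for all $t$. By (b), $\|p_++p_-\|^2/(8\alpha^2)\le K\alpha^{2\beta}$, that is,
\begin{equation}\label{eq:second}
\|\nabla\omega(x+h)+\nabla\omega(x-h)-2\nabla\omega(x)\|=\|p_++p_-\|\le K_1\mu^{1+\beta}.
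\end{equation}

\emph{Step 2: the gradient is Lipschitz on $U'$.} Let $a\in U'$, $h_0/2<\|v\|\le h_0$, and $u_j=\|\nabla\omega(a+2^{-j}v)-\nabla\omega(a)\|$. Apply Step~1 with $h=2^{-j-1}v$ and $x=a+h$. Then $u_j=\|p_+-p_-\|$, $u_{j+1}\le\mu$, and
\[
2\mu\le\|p_+-p_-\|+\|p_++p_-\|\le u_j+K_1\mu^{1+\beta}.
\]
By~\eqref{eq:small}, this first gives $u_{j+1}\le\mu\le\frac23u_j$. Substituting back,
\[
2u_{j+1}\le u_j\big(1+K_1u_j^\beta\big)\le u_j\big(1+\tfrac12(2/3)^{j\beta}\big).
\]
The product of the last factors converges, so $2^ju_j$ is bounded uniformly in $a$, $v$ and $j$. Every nonzero vector of norm at most $h_0$ has the form $2^{-j}v$. Hence $\nabla\omega$ is Lipschitz on $U'$.

\emph{Step 3: the Hessian.} By Step~2, the right side of~\eqref{eq:second} is $O(\|h\|^{1+\beta})$, uniformly for $x\pm h\in U'$. Let $\psi$ be a smooth function supported in the interior of $U'$ and equal to one near $x^0$. Since $\nabla\omega$ is Lipschitz on $U'$, for small $h$ the second difference of $\psi\nabla\omega$ at $x$ equals $\psi(x)$ times that of $\nabla\omega$, up to $O(\|h\|^2)$. The function $\psi\nabla\omega$, extended by zero, is also bounded, so its second differences are $O(\|h\|^{1+\beta})$ for all $x$ and $h$. Lemma~\ref{lem:stein}, applied to each component, shows that $\omega$ is $C^2$ with a $\beta$-H\"older Hessian near $x^0$.
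\end{proof}

\begin{remark}
Without a continuous Hessian the worst-case error need not vanish at all as $\alpha\to0$. Suppose $\nabla\omega$ is positively homogeneous of degree one and not linear. In the construction of Step~1, take $x^0=0$ and a pair $(x,h)$ with $p_++p_-\ne0$. Replacing it by $(\tau x,\tau h)$, $0<\tau\le1$, multiplies $\alpha$ by $\tau$ and leaves the error unchanged. This applies to $\omega(x)=\frac12\|x\|_p^2$ with $1<p<2$ in dimension at least two. It also applies to $\omega(x)=\frac12x^2+\frac12\max\{x,0\}^2$, whose divergence has quadratic growth. So separate convexity cannot simply be deleted from the hypotheses of~\cite{FN20}.
\end{remark}

\section{Conclusions}
The Distributed Block Proximal Method keeps its linear rate when separate convexity is replaced by continuity of the Hessian of the distance generating functions. For agents with common probabilities and small stepsizes, its worst-case limiting error is~\eqref{eq:intro} up to absolute constants. On compact subsets of an open domain, an error proportional to a common stepsize is guaranteed exactly when the Hessian is locally $1/2$-H\"older. We have not shown that the factor $\chi$ for unequal probabilities is sharp, nor the factors $\kappa$ and the logarithm in the last-iterate bounds.

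\end{document}
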